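\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{thmA}{Theorem \ref{main}}
\newtheorem*{thmB}{Theorem \ref{breaker}}
\newtheorem*{thmC}{Theorem \ref{blind}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand\IZ{\mathbb{Z}}
\newcommand\IE{\mathbb{E}\,}
\newcommand\Prob{\mathbb{P}}
\newcommand\0{\mathbf{0}}
\newcommand\PGW{\mathrm{PGW}}
\newcommand\Poi{\mathrm{Poi}}
\newcommand\rk{\operatorname{rk}}
\renewcommand\epsilon{\varepsilon}

\title{Maker-Breaker on high-dimensional lattices\\ and the limits of the Galton-Watson approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
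\maketitle

\begin{abstract}
We study the unbiased Maker-Breaker game in which Breaker tries to cut off the origin, played on bond percolation on $\IZ^d$ with parameter $\lambda/(2d)$. For large $d$ this board locally resembles a Poisson Galton-Watson tree. On that tree, Maker's threshold is $\lambda=2$ if the board is explored during play and $\lambda=3.3509\ldots$ if it is known from the start. We determine both thresholds on the lattice in the limit $d\to\infty$. If the players see and play only the edges leaving Maker's cluster, the tree predicts the threshold and the winning probabilities correctly. If the board is known, the prediction fails: the threshold is $\lambda_*=3.588\ldots$, the $2$-orientability threshold of random graphs. Below $\lambda_*$ Breaker wins almost surely for large $d$, and above it the winning probabilities converge to those on the tree. Breaker's half of this result extends to all graphs of subexponential growth and large maximum degree. As a consequence, the critical probability of the game is not continuous under local convergence of Cayley graphs.
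\end{abstract}

\noindent\textbf{Keywords:} Maker-Breaker game, Galton-Watson tree, high-dimensional percolation, Shannon switching game, orientability, locality.\\[0.5em]
\textbf{MSC2020:} 05C57, 60K35, 91A43, 05C80

\section{Introduction}

In the Maker-Breaker percolation game, two players take turns on the edges of an infinite graph with a marked origin. Maker fixates an edge, which protects it for good, and Breaker deletes one. Breaker wins if the component of the origin ever becomes finite. On a random board, the outcome depends both on the density of the board and on how much of it the players can see.

Vilkas \cite{V} analyzed this game on Galton-Watson trees. For $\Poi(\lambda)$ offspring, Maker has a chance for $\lambda>2$ if the tree is discovered in the course of play, and for $\lambda\geq\lambda_{\mathrm c}=3.3509\ldots$ if it is revealed at the start. These trees are the standard model for percolation in high dimension. If each edge of $\IZ^d$ is kept with probability $\lambda/(2d)$, the cluster of the origin converges locally to the Poisson tree, and the critical point of ordinary percolation is asymptotically that of the tree \cite{Kesten}. It is therefore natural to ask whether the solution on trees also describes the game on the lattice.

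We answer this question in both regimes, and the answer depends on the information. For uninformed players the tree is accurate. Informed players are sensitive to the growth of the lattice, which no bounded neighborhood detects, and this moves the phase transition to a different explicit constant.

\subsection{Main results}

Following \cite{V}, the letter $p$ stands for Breaker's winning probability when he starts, and $\bar p$ for the same probability when Maker starts. Let $g(x)=\mathrm e^{\lambda(x-1)}$. On the instantly revealed Poisson tree, $p=p(\lambda)$ is the smallest solution in $[0,1]$ of $p=g(p)+(1-p)g'(p)$, and $\bar p=g(p)$ \cite[Thm.~4.3]{V}. With $\psi_j(x)=\Prob(\Poi(x)\geq j)$, define
\begin{equation}\label{lstar}
\lambda_*=\frac{x_*}{\psi_2(x_*)}=3.588\ldots,\qquad\text{where $x_*>0$ solves }\ x\,\psi_2(x)=4\,\psi_3(x).
\end{equation}
We write $p_d(\lambda)$ and $\bar p_d(\lambda)$ for Breaker's winning probabilities on $\IZ^d$ when edges are kept with probability $\lambda/(2d)$ and the board is revealed at the start.

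\begin{thmA}
If $\lambda<\lambda_*$, then $p_d(\lambda)=\bar p_d(\lambda)=1$ for all sufficiently large $d$. If $\lambda>\lambda_*$, then $p_d(\lambda)\to p(\lambda)$ and $\bar p_d(\lambda)\to g(p(\lambda))$ as $d\to\infty$. In particular, the critical probability of the game on $\IZ^d$ is $(1+o(1))\,\lambda_*/(2d)$.
\end{thmA}

For example, at $\lambda=3.5$ Maker wins on the tree with probability about $0.71$, but she almost surely loses on every lattice of large dimension. At $\lambda_*$ her limiting winning probability jumps from $0$ to $0.749\ldots$ Breaker's advantage is not specific to $\IZ^d$.

\begin{thmB}
For each $\lambda<\lambda_*$ there is $D_0$ with the following property. Let $D\geq D_0$, and let $\Gamma$ be a graph of subexponential growth and maximum degree at most $D$. Keep each edge with probability $\lambda/D$ and reveal the board. Then almost surely Breaker wins, whoever starts and whichever vertex is the origin.
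\end{thmB}

By Theorem \ref{main}, the constant $\lambda_*$ is best possible here. Applied to nilpotent groups, Theorem \ref{breaker} shows that the critical probability of the game is not a local quantity (Corollary \ref{nonlocal}).

Without advance information the discrepancy disappears. We mark the winning probabilities in this regime with the superscript $\emptyset$. Their values $p^\emptyset(\lambda)$ and $\bar p^\emptyset(\lambda)$ on the Poisson tree were computed in \cite[Thm.~5.5]{V}.

\begin{thmC}
Let $d\geq 2$, and suppose that the players see and play only the edges leaving Maker's cluster. If $\lambda\leq2$, Breaker wins almost surely. If $\lambda>2$, then $p_d^\emptyset(\lambda)\to p^\emptyset(\lambda)<1$ and $\bar p_d^\emptyset(\lambda)\to\bar p^\emptyset(\lambda)$ as $d\to\infty$.
\end{thmC}

The reason for the gap between $\lambda_{\mathrm c}$ and $\lambda_*$ is easy to describe. Against an informed Breaker, Maker needs a subgraph in which every vertex has two outgoing edges. On a tree this is a binary tree, whose finite pieces have only one edge per vertex. In a slowly growing graph the subgraph has to fold back on itself, which produces large sets with nearly two edges per vertex. The main difficulty is to exclude such sets for all $\lambda<\lambda_*$, although they could consist of rare dense patches of an infinite board.

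\subsection{Related work}

The game on infinite graphs was introduced by Day and Falgas-Ravry \cite{DFR}, who also raised the question of percolated boards. Dvo\v r\'ak, Mond and Souza \cite{DMS} proved that the critical probability of the unbiased game on $\IZ^2$ equals $1$. They also showed that on a transitive graph it is at least $2$ divided by the connective constant, which on $\IZ^d$ gives $(2+o(1))/(2d)$. We know of no earlier determination of its asymptotics in $d$. In their convention Maker starts and chooses the origin. Our two theorems on revealed boards give the same asymptotic threshold for that convention.

Both constants are familiar from the random graph $G(n,\lambda/n)$. The first, $\lambda_{\mathrm c}$, is the threshold for the $3$-core. It governs the unbiased component game on that graph, by work of Hod, Krivelevich, M\"uller, Naor and Wormald \cite{HKMNW}. The second, $\lambda_*$, was identified as the threshold for $2$-orientability by Cain, Sanders and Wormald \cite{CSW} and by Fernholz and Ramachandran \cite{FR}. Kasiviswanathan, Moore and Theran \cite{KMT} showed that it is also the threshold for a giant component that is generically rigid in the plane. For ordinary percolation, Easo and Hutchcroft \cite{EH} proved that the critical probability is local among transitive graphs that are not one-dimensional.

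Several of our tools have precedents. Lemma \ref{rule} is a local form of load balancing, as studied by Anantharam and Salez \cite{AS}. Describing a set through a small random dominating subset is Sapozhenko's idea \cite{Sap}. The integration in Lemma \ref{density} is a Maxwell construction, as used for rigidity on Bethe lattices \cite{DJTM} and in coding theory \cite{MMU}. The merging of components adapts the sprinkling of Ajtai, Koml\'os and Szemer\'edi \cite{AKS}, and Lemma \ref{embed} is an online embedding in the spirit of Assouad \cite{Assouad}.

\section{Preliminaries}

\subsection{The game on a percolated graph}

Let $\Gamma$ be an infinite connected simple graph of maximum degree at most $D$, with origin $\0$. For $\IZ^d$ we take $D=2d$. Each edge is \emph{open} with probability $r=\lambda/D$, independently, and $G$ is the graph of open edges. The players alternately claim one open edge each, and Breaker starts unless we say otherwise.

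Until Section \ref{secblind}, both players know $G$ and may claim any of its unclaimed edges. The critical probability $r_{\mathrm c}(\Gamma)$ is the infimum of those $r$ for which Maker has a winning strategy with positive probability. We say that $\Gamma$ has \emph{subexponential growth} if its balls satisfy $\liminf_k|B_\Gamma(\0,k)|^{1/k}=1$.

\subsection{The Shannon switching game and rigid sets}

\begin{definition}
A finite vertex set of a multigraph is \emph{rigid} if the subgraph it induces contains two edge-disjoint spanning trees. A vertex is \emph{rigid} if it belongs to a rigid set with at least two elements.
\end{definition}

Identifying vertices preserves rigidity of a set, and it follows that the union of two intersecting rigid sets is rigid. The maximal rigid sets of a finite graph thus partition its vertices into \emph{rigid components}. We use two classical theorems on finite multigraphs.
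\begin{itemize}
\item Lehman \cite{Lehman}: Maker, playing second, can connect two given vertices if and only if they lie in a common rigid set.
\item Nash-Williams \cite{NW}: an edge set is a union of two forests if and only if every nonempty vertex set $K$ spans at most $2(|K|-1)$ of its edges.
\end{itemize}
Let $G_k$ arise from $G$ by identifying all vertices at $\Gamma$-distance at least $k$ from $\0$ to one vertex $\partial$ and discarding loops.

\begin{lemma}\label{char}
Maker wins on $G$ as second player if and only if, for every $k\geq1$, the vertices $\0$ and $\partial$ lie in a common rigid set of $G_k$. If she wins as first player, this condition holds after doubling one suitable edge of $G$.
\end{lemma}

\begin{proof}
If the condition fails for some $k$, Breaker separates $\0$ from $\partial$ by Lehman's theorem and wins.

Conversely, call a position with Breaker to move \emph{safe} if Maker can connect $\0$ to $\partial$ from it in each single $G_k$. Suppose that Breaker moves from a safe position. Let $W_k$ be the set of replies, passing included, that preserve Maker's win on $G_k$. These sets are nonempty, and they decrease because $G_k$ is obtained from $G_{k+1}$ by identifications. If passing belongs to all of them, so does every move. Otherwise some $W_k$ consists of edges of $G_k$ and is finite. In both cases the intersection contains a move. So Maker can keep the position safe, and the origin is never cut off.

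If Maker wins by opening with the edge $e$, she can instead play second on the graph with $e$ doubled and pair the two copies.
\end{proof}

In particular, Maker wins if $\0$ lies in arbitrarily large rigid sets of $G$.

\subsection{The Poisson tree and the two constants}

Let $\PGW(\lambda)$ be the Galton-Watson tree with $\Poi(\lambda)$ offspring. Let $a_R(\lambda)$ be the probability that its root carries a complete binary tree of depth $R$. Since $a_0=1$ and $a_{R+1}=\psi_2(\lambda a_R)$, these numbers decrease to the largest solution $a=a(\lambda)$ of $a=\psi_2(\lambda a)$. This says that $a(\lambda)=1-p(\lambda)$.

The function $x/\psi_2(x)$ decreases to its minimum $\lambda_{\mathrm c}$ at $x=1.793\ldots$ and increases afterwards. For $\lambda>\lambda_{\mathrm c}$, the number $x=\lambda a(\lambda)$ is the larger solution of $x/\psi_2(x)=\lambda$. Hence $a$ is smooth and increasing on $(\lambda_{\mathrm c},\infty)$. The ratio $x\psi_2(x)/\psi_3(x)$ is the mean of $\Poi(x)$ conditioned to be at least $3$. It is strictly increasing, so \eqref{lstar} has a unique solution $x_*\approx2.688$, and $a(\lambda_*)=0.749\ldots$

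\begin{theorem}[\cite{CSW,FR}]\label{orient}
If $\lambda<\lambda_*$, then with probability tending to $1$ every vertex set $S$ of $G(n,\lambda/n)$ spans at most $2|S|$ edges.
\end{theorem}

\begin{lemma}\label{area}
We have $\lambda_*+\int_{\lambda_*}^\infty(1-a(s)^2)\,ds=4$.
\end{lemma}

\begin{proof}
Put $x=s\,a(s)$ and $f(s)=s\,a(s)^2-4\psi_3(x)$. From $a'=x\mathrm e^{-x}x'$ we get $f'=a^2+2xa'-2x^2\mathrm e^{-x}x'=a^2$. Moreover $f(\lambda_*)=0$ by \eqref{lstar}, and $f(s)-s\to-4$ as $s\to\infty$.
\end{proof}

At most $D^{j-1}$ paths of length $j$ join two given vertices of $\Gamma$, and the same bound holds for cycles through a given vertex. Fix $R$, and call the subgraph of $G$ induced by the vertices within $G$-distance $R$ of $v$ the \emph{$R$-ball} of $v$. It contains a cycle with probability $O(1/D)$, and the $R$-balls of two given distinct vertices meet with probability $O(1/D)$.

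Suppose that all vertices at bounded $\Gamma$-distance from $v$ have degree $(1-o(1))D$. Then the usual exploration shows that the $R$-ball of $v$ converges in law to the first $R$ generations of $\PGW(\lambda)$ as $D\to\infty$. Balls around two distinct such vertices are asymptotically independent. These statements are uniform in $\Gamma$.

Call $v$ \emph{$R$-branching} if its $R$-ball contains a cycle or a complete binary tree of depth $R$ rooted at $v$. In the situation just described, this has probability $a_R(\lambda)+o(1)$.

\begin{lemma}\label{branching}
If $v$ is rigid, or if Maker wins as second player with origin $v$, then $v$ is $R$-branching for every $R$.
\end{lemma}

\begin{proof}
Suppose that the $R$-ball is a tree. A rigid set with at least two elements that contains $v$ must then contain a vertex $z$ outside the ball. Orient both spanning trees towards $z$. Every other vertex of the set has two outgoing edges, and following these from $v$ gives the binary tree. For the second case, apply the same argument in $G_{R+2}$ with $z=\partial$.
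\end{proof}

\section{Instantly revealed board: conditions for Breaker to win}

In the first three subsections, $\Gamma$ is an arbitrary $D$-regular graph.

\begin{definition}
A set $S\ni\0$ of $n$ vertices is an \emph{$\epsilon$-web} if $G[S]$ is connected and contains two edge-disjoint forests $F_1,F_2$ with at least $(1-\epsilon)n$ edges each.
\end{definition}

We will show that large webs are exponentially unlikely for $\lambda<\lambda_*$. A local rule will mark a small fraction of all vertices as bad, in such a way that every web contains many bad vertices. We then show that a web cannot seek them out, because most of it lies in a set that has a short description.

\subsection{Thin parts of a web}

We use the standard fact that at most $(\mathrm eD)^k$ subtrees of $\Gamma$ with $k$ edges contain $\0$.

\begin{lemma}\label{thin}
For $\lambda>0$ and $\alpha\in(0,1)$ there is $\eta=\eta(\alpha)\in(0,\alpha)$, independent of $\Gamma$, $D$ and $n$, such that the following holds outside an event of probability at most $\mathrm e^{-n}$. If $S$ is an $\alpha$-web of size $n$ and $Y\subseteq S$ meets at most $\eta Dn$ edges of $\Gamma[S]$, then $Y$ meets at most $2\alpha n$ edges of each of $F_1$ and $F_2$, and $|Y|\leq3\alpha n$.
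\end{lemma}

\begin{proof}
Fix a subtree $\tau\ni\0$ of $\Gamma$ with vertex set $S$ of size $n$, and a set $Y$ as in the statement. For small $\eta$, the probability that $Y$ meets at least $\alpha n$ open edges of $\Gamma[S]$ outside $\tau$ is at most $(\mathrm e\lambda\eta/\alpha)^{\alpha n}$. This event is independent of $\tau$ being open. So it occurs for some open $\tau$ and some $Y$ with probability at most
\[2^n(\mathrm e\lambda)^{n-1}(\mathrm e\lambda\eta/\alpha)^{\alpha n},\]
which is at most $\mathrm e^{-n}$ if $\eta$ is small enough.

Assume that it does not occur. Extend $F_1$ to a spanning tree $\tau$ of $G[S]$ by adding at most $\alpha n$ edges. At most $\alpha n$ edges of $F_2$ lie in $\tau$, and at most $\alpha n$ of the others meet $Y$. The bound for $F_1$ follows by symmetry.

As a forest on $S$, $F_2$ has at most $\alpha n$ components. Root each of them and assign to every other vertex the edge to its parent. This shows that $Y$ meets at least $|Y|-\alpha n$ edges of $F_2$, so $|Y|\leq3\alpha n$.
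\end{proof}

Call a vertex of $S$ \emph{$\eta$-light} if it has fewer than $\eta D$ neighbors in $\Gamma[S]$. The lemma applies to the set of $\eta$-light vertices, and to every set $Y$ with $|Y|\leq\eta n$.

\subsection{A local certificate of low density}

For a graph $H$, let $H^\Delta$ be obtained by removing all edges at vertices of degree greater than $\Delta$.

\begin{lemma}\label{rule}
For $\lambda<\lambda_*$ there is $t\in(1,2)$ with the following property. For every $\delta>0$ there are $\Delta$, $R$ and a rule that declares each vertex of a locally finite graph $H$ good or bad, such that:
\begin{enumerate}
\item[(a)] every finite set $S$ of good vertices spans at most $t|S|$ edges;
\item[(b)] vertices of degree greater than $\Delta$ are bad, and the status of any other vertex depends only on its $R$-ball in $H^\Delta$;
\item[(c)] the root of $\PGW(\lambda)$ is bad with probability less than $\delta$.
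\end{enumerate}
\end{lemma}

\begin{proof}
We first find $t_0<2$ such that, with high probability, every vertex set $S$ of $G(n,\lambda/n)$ spans at most $t_0|S|$ edges. The standard first moment bound gives $\alpha>0$ such that, with high probability, all sets of size at most $\alpha n$ span at most $\frac32|S|$ edges. Fix $\lambda'\in(\lambda,\lambda_*)$. Adding an independent copy of $G(n,(\lambda'-\lambda)/n)$ gives any fixed larger set at least $(\lambda'-\lambda)\alpha|S|/3$ new edges, with high probability. By Theorem \ref{orient} at $\lambda'$, we may therefore take
\[t_0=\max\big\{\tfrac32,\ 2-(\lambda'-\lambda)\alpha/3\big\}.\]
Put $t=(t_0+2)/2$.

An \emph{allocation} $\theta$ splits a unit of mass on each edge between its two ends. The \emph{load} $\ell(v)$ is the total mass that $v$ receives. Start with the even split on $H^\Delta$ and repeat the following step $k$ times. Simultaneously on all edges $uv$, move the signed mass
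\[\frac{(\ell(u)-t_0)_+-(\ell(v)-t_0)_+}{2\Delta}\]
from $u$ to $v$, truncated so that both shares stay in $[0,1]$. Declare $v$ bad if its degree in $H$ exceeds $\Delta$ or its final load exceeds $t$. Then (b) holds with $R=k+1$. So does (a), since an edge between two good vertices lies in $H^\Delta$ and gives all its mass to them.

On a finite graph with $n$ vertices, this procedure is projected gradient descent for the convex function $\Phi=\frac12\sum_v(\ell(v)-t_0)_+^2$ on the cube $[0,1]^{E(H^\Delta)}$. The gradient of $\Phi$ is $2\Delta$-Lipschitz. The standard estimate \cite[Thm.~3.1]{BT} gives, for any minimizer $\theta^*$,
\[\Phi(\theta_k)-\Phi(\theta^*)\leq\Delta\|\theta_0-\theta^*\|_2^2/k\leq\Delta^2n/k.\]
If every set $S$ spans at most $t_0|S|$ edges, the max-flow min-cut theorem gives an allocation with all loads at most $t_0$, so $\Phi(\theta^*)=0$. Hence, with high probability, at most a fraction $2\Delta^2/(k(t-t_0)^2)$ of the vertices of $G(n,\lambda/n)$ end with load above $t$. Since $G(n,\lambda/n)$ converges locally to $\PGW(\lambda)$, we obtain (c) by choosing first $\Delta$ and then $k$ large.
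\end{proof}

We apply this rule to $G$. Changing the state of an edge $xy$ alters $G^\Delta$ only in edges at $x$ or $y$. By (b), there is thus a constant $\Lambda=\Lambda(\Delta,R)\geq1$ with two properties:
\begin{itemize}
\item changing one edge changes the status of at most $\Lambda$ vertices;
\item the status of a vertex can be found by successively inspecting all edges at no more than $\Lambda$ vertices.
\end{itemize}
By (c), each vertex is bad with probability at most $\delta$ once $D$ is large.

\begin{lemma}\label{conc}
Let $\lambda<\lambda_*$ and $\delta\in(0,1)$, and let $D$ be large. A fixed set of at most $m$ vertices contains $2\delta m$ or more bad vertices with probability at most $\exp(-\delta^2m/(10\Lambda^3))$.
\end{lemma}

\begin{proof}
We use adaptive edge exposure, as in \cite{AKiS}. The number $X$ of bad vertices in the set is determined after at most $\Lambda mD$ edge queries. The corresponding Doob martingale has increments bounded by $\Lambda$, each of conditional variance at most $r\Lambda^2$. Its total conditional variance is thus at most $\lambda\Lambda^3m$. Freedman's inequality \cite{Freedman} gives
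\[\Prob(X\geq\IE X+\delta m)\leq\exp\Big(-\frac{\delta^2m^2}{2\lambda\Lambda^3m+2\Lambda\delta m/3}\Big).\]
The claim follows from $\IE X\leq\delta m$ and $\lambda<4$.
\end{proof}

\subsection{Large webs are rare}

\begin{proposition}\label{webs}
For $\lambda<\lambda_*$ there are $\epsilon,\gamma>0$ and $D_0$ such that, for every $D$-regular graph with $D\geq D_0$ and every $n$, an $\epsilon$-web of size $n$ exists with probability at most $7\mathrm e^{-\gamma n}$.
\end{proposition}

\begin{proof}
By monotonicity we may assume $\lambda\geq1$. With $t$ from Lemma \ref{rule} and $\eta(\cdot)$ from Lemma \ref{thin}, put
\[\alpha_0=\frac{2-t}8,\quad \eta_0=\eta(\alpha_0),\quad\alpha_1=\frac{\eta_0}6,\quad\eta_1=\eta(\alpha_1),\quad\delta=\frac{\eta_0\eta_1}{48}.\]
Fix the rule of Lemma \ref{rule} for this $\delta$. By Lemma \ref{conc} there is $\gamma_1>0$ such that every fixed set $N$ with $|N|\leq6n/\eta_1$ satisfies
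\begin{equation}\label{fewbad}
\Prob(N\text{ contains at least $\eta_0n/4$ bad vertices})\leq\mathrm e^{-\gamma_1n}.
\end{equation}
Choose $\epsilon\in(0,\alpha_1)$ with $(1+5\Lambda)\epsilon\leq\eta_0/4$ and $20\epsilon\leq\gamma_1/2$, and put $\eta_2=\eta(\epsilon)$. From now on $D$ is large in terms of these constants, but not in terms of $n$.

Exclude the exceptional events of Lemma \ref{thin} for $\alpha_0$, $\alpha_1$ and $\epsilon$, which have total probability at most $3\mathrm e^{-n}$. Let $S$ be an $\epsilon$-web of size $n$.

\emph{Step 1: $S$ has many bad vertices.} Suppose that it had at most $\eta_0n$. By Lemma \ref{thin}, its good vertices would span at least
\[2(1-\alpha_0)n-4\alpha_0n>tn\]
edges of $F_1\cup F_2$, contrary to Lemma \ref{rule}(a). Also, at most $3\alpha_1n=\eta_0n/2$ vertices are $\eta_1$-light. So more than $\eta_0n/2$ vertices of $S$ are bad and not $\eta_1$-light.

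\emph{Step 2: a small sample locates them.} Put each vertex of $S$ into a set $U$ independently with probability $D^{-1/2}$. Say that $v\in S$ is \emph{missed} in either of two cases:
\begin{itemize}
\item $v$ is not $\eta_1$-light but has fewer than $\eta_1\sqrt D/2$ $\Gamma$-neighbors in $U$;
\item $v$ is not $\eta_2$-light but has no $\Gamma$-neighbor in $U$.
\end{itemize}
Each vertex is missed with probability at most $\mathrm e^{-\eta_1\sqrt D/8}+\mathrm e^{-\eta_2\sqrt D}\leq\epsilon/2$. By Markov's inequality we can fix a set $U$ with $|U|\leq3n/\sqrt D$ for which at most $\epsilon n$ vertices are missed.

Let $N(U)$ consist of all vertices of $\Gamma$ with at least $\eta_1\sqrt D/2$ neighbors in $U$. Counting the edges at $U$ gives $|N(U)|\leq6n/\eta_1$. By Step 1,
\begin{equation}\label{manybad}
N(U)\text{ contains at least $(\eta_0/2-\epsilon)n$ bad vertices.}
\end{equation}
Moreover, at most $3\epsilon n$ vertices are $\eta_2$-light. So all but $4\epsilon n$ vertices of $S$ have a $\Gamma$-neighbor in $U$.

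\emph{Step 3: the sample has a short description.} Join each vertex of $S\setminus U$ that has a neighbor in $U$ to one such neighbor. We call these edges of $\Gamma$ \emph{virtual}; they need not be open. They form a forest on $S$ with at most $|U|+4\epsilon n$ components. Since $G[S]$ is connected, this forest can be completed to a tree on $S$ by at most $|U|+4\epsilon n$ open edges.

Let $\sigma$ be the smallest subtree of it that contains $U\cup\{\0\}$. Then $\sigma$ has at most $|U|+1$ leaves, so
\[\sum_{u\in U}\deg_\sigma(u)\leq2|U|+\sum_{v}(\deg_\sigma(v)-2)_+\leq3|U|.\]
Every virtual edge meets $U$. Hence $\sigma$ has at most $9n/\sqrt D$ virtual edges, and at most $12n/\sqrt D+4\epsilon n\leq5\epsilon n$ edges altogether.

\emph{Step 4: the union bound.} Call a \emph{skeleton} any subtree $\sigma\ni\0$ of $\Gamma$ with at most $5\epsilon n$ edges, together with a set $U$ of at most $3n/\sqrt D$ of its vertices and a set of at most $9n/\sqrt D$ edges declared virtual. It is \emph{present} if its other edges are open. We have found a present skeleton satisfying \eqref{manybad}. The expected number of present skeletons is at most
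\[\sum_{k\leq5\epsilon n}(\mathrm eD)^k\,2^{2k+1}\,r^{\,k-9n/\sqrt D}\leq4\cdot44^{5\epsilon n}D^{9n/\sqrt D}\leq4\,\mathrm e^{20\epsilon n}.\]
Conditioning on the presence of a given skeleton forces at most $5\epsilon n$ edges to be open. This changes the number of bad vertices in $N(U)$ by at most $5\Lambda\epsilon n$. By \eqref{fewbad} and the choice of $\epsilon$, the conditional probability of \eqref{manybad} is at most $\mathrm e^{-\gamma_1n}$. Altogether, a web of size $n$ exists with probability at most $3\mathrm e^{-n}+4\mathrm e^{-\gamma_1n/2}$.
\end{proof}

\begin{corollary}\label{norigid}
If $\lambda<\lambda_*$, the probability that $\0$ is rigid tends to $0$ as $D\to\infty$, uniformly over $D$-regular graphs.
\end{corollary}

\begin{proof}
Fix $n_0\geq1/\epsilon$. A rigid set containing $\0$ with more than $n_0$ vertices is an $\epsilon$-web. One with between $2$ and $n_0$ vertices puts a cycle into the $n_0$-ball of $\0$. The probability is therefore at most $\sum_{n>n_0}7\mathrm e^{-\gamma n}+O(1/D)$, and $n_0$ is arbitrary.
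\end{proof}

\subsection{Graphs of subexponential growth}

\begin{theorem}\label{breaker}
For each $\lambda<\lambda_*$ there is $D_0$ such that the following holds for $D\geq D_0$. If $\Gamma$ has subexponential growth and maximum degree at most $D$, then almost surely Breaker wins on $G$, whoever starts and whichever vertex is the origin.
\end{theorem}

\begin{proof}
There are countably many vertices, so we may fix the origin. Attaching trees embeds $\Gamma$ in a $D$-regular graph, to which Proposition \ref{webs} applies. By the Borel-Cantelli lemma, the $\epsilon$-webs of $G$ almost surely have bounded size.

Suppose that Maker wins. By Lemma \ref{char}, after doubling one edge, every $G_k$ has a rigid set containing $\0$ and $\partial$. Orient its two trees towards $\partial$. For $j<k$, let $S_j$ be the set of vertices reachable from $\0$ by directed paths of length at most $j$. Then $S_j\subseteq B_\Gamma(\0,j)$ and $|S_j|>j$.

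Fix any integer $J\geq2/\epsilon$. By subexponential growth we can choose $k>J+1$ with $|B_\Gamma(\0,k-1)|<(1+\epsilon/2)^{k-1-J}$. Then $|S_{j+1}|\leq(1+\epsilon/2)|S_j|$ for some $J\leq j<k-1$. The set $S_{j+1}$ is connected. The edges directed out of the vertices of $S_j$ form two edge-disjoint forests in it, each with $|S_j|\geq(1-\epsilon/2)|S_{j+1}|$ edges. Discarding the extra copy of the doubled edge costs at most one edge. So $S_{j+1}$ is an $\epsilon$-web with more than $J$ vertices. Since $J$ is arbitrary, Maker wins with probability $0$.
\end{proof}

\begin{corollary}\label{nonlocal}
For every sufficiently large $d$ there are $2d$-regular Cayley graphs $\Gamma_1,\Gamma_2,\ldots$ that converge locally to the $2d$-regular tree $\mathbb T_{2d}$ and satisfy
\[r_{\mathrm c}(\mathbb T_{2d})\leq\frac{3.4}{2d}<\frac{3.5}{2d}\leq r_{\mathrm c}(\Gamma_s)\qquad\text{for all }s.\]
\end{corollary}

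\begin{proof}
Let $\Gamma_s$ be the standard Cayley graph of the free nilpotent group of class $s$ on $d$ generators. It has polynomial growth, so Theorem \ref{breaker} gives the last inequality. Free groups are residually nilpotent, so $\Gamma_s\to\mathbb T_{2d}$.

Since $3.4>\lambda_{\mathrm c}$, there is $b\in(0,1)$ with $\psi_2(3.4\,b)>b$. For $r=3.4/(2d)$ and large $d$, it follows that $\Prob(\mathrm{Bin}(2d-1,rb)\geq2)\geq b$. By induction on the depth, the root of the percolated tree carries an infinite binary tree with probability at least $b$. On that event Maker wins by pairing sibling edges.
\end{proof}

\section{Instantly revealed board: conditions for Maker to win}

Now let $\Gamma=\IZ^d$ and $L=\lceil d^{1/10}\rceil$. A \emph{box} $B$ is a product of $d$ integer intervals, each with between $L$ and $2L$ points. Limits are taken as $d\to\infty$ along an arbitrary sequence of boxes. In the first two subsections, rigid sets and $R$-balls refer to $G[B]$.

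All but $o(|B|)$ vertices of $B$ have only $o(d)$ coordinates at an end of their interval. Near such a \emph{typical} vertex, all degrees in $B$ are $(1-o(1))2d$. In particular, $B$ has $(1-o(1))d|B|$ edges. By asymptotic independence of balls and Chebyshev's inequality, the proportion of $R$-branching vertices tends to $a_R(\lambda)$ in probability. This holds both in $B$ and among the lattice neighbors of a typical vertex.

\subsection{The density of rigid vertices}

Corollary \ref{norigid} says that there is almost no rigidity below $\lambda_*$. A counting identity now forces as much rigidity above $\lambda_*$ as Lemma \ref{branching} allows.

\begin{lemma}\label{density}
For $\lambda>\lambda_*$, the proportion of rigid vertices in $B$ tends to $a(\lambda)$ in probability.
\end{lemma}

\begin{proof}
Let $u_d(s)$ be the expected proportion when edges are open with probability $s/(2d)$. These functions are nondecreasing, so by Helly's theorem it suffices to consider a subsequence along which they converge pointwise to some $u$. Lemma \ref{branching} gives $u\leq a$, and Corollary \ref{norigid} gives $u=0$ on $[0,\lambda_*)$.

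Let $\rk(H)$ be the largest number of edges in a union of two forests in $H$. We claim that adding a new edge $xy$ increases $\rk(H)$, unless $x$ and $y$ lie in a common rigid set of $H$. Indeed, let $F$ be a largest union of two forests, and suppose that $F+xy$ is not such a union. By Nash-Williams' theorem, some $K\ni x,y$ spans $2(|K|-1)$ edges of $F$. Both forests then span $K$, so $K$ is rigid.

Let $h_d(s)$ be the probability that both ends of a uniformly chosen edge of $B$ are rigid. Russo's formula and the claim give
\[\frac{d}{ds}\,\IE\rk(G[B])\geq\frac{|E(B)|}{2d}\,\big(1-h_d(s)\big).\]
Since $\rk(G[B])\leq2|B|$, we obtain $\int_0^C(1-h_d(s))\,ds\leq4+o(1)$ for each fixed $C$.

If both ends of an edge are rigid, then the first is rigid and the second is $R$-branching. Among the lattice neighbors of a typical vertex, the proportion of $R$-branching ones converges in probability to the constant $a_R(s)$. Hence $h_d(s)\leq u_d(s)\,a_R(s)+o(1)$. Letting $R\to\infty$ gives $\limsup h_d(s)\leq u(s)a(s)$. By Fatou's lemma and Lemma \ref{area},
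\[\lambda_*+\int_{\lambda_*}^\infty(1-ua)\,ds\ \leq\ 4\ =\ \lambda_*+\int_{\lambda_*}^\infty(1-a^2)\,ds.\]
As $u\leq a$, this forces $u=a$ almost everywhere on $(\lambda_*,\infty)$. Since $u$ is monotone and $a$ is continuous, equality holds everywhere on that interval.

So the proportion of rigid vertices has mean tending to $a(\lambda)$. For each $R$ it is at most the proportion of $R$-branching vertices, which tends to $a_R(\lambda)$ in probability. Since $a_R\downarrow a$, the lemma follows.
\end{proof}

\subsection{Merging the rigid components}

\begin{lemma}\label{large}
For each $\lambda$ there is $\kappa>0$ such that the probability that $\0$ lies in a rigid set $S$ of $G$ with $2\leq|S|\leq2^{\kappa d}$ tends to $0$.
\end{lemma}

\begin{proof}
Any $n$ points of $\IZ^d$ span at most $n\log_2n$ lattice edges. This follows by induction: a coordinate hyperplane splits them into nonempty parts of sizes $n_1\leq n_2$, joined by at most $n_1$ edges.

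Put $\eta=\eta(1/4)$ and $\kappa=2\eta$. A rigid set $S\ni\0$ of size $4\leq n\leq2^{\kappa d}$ is a $\frac14$-web spanning at most $\eta Dn$ lattice edges. Taking $Y=S$ in Lemma \ref{thin} would give $n\leq3n/4$. So such a set exists with probability at most $\mathrm e^{-n}$. Sets of bounded size are excluded as in Corollary \ref{norigid}.
\end{proof}

\begin{lemma}\label{bridge}
Fix $\lambda,\beta>0$ and let $d$ be large. For disjoint sets $A,A'\subseteq B$ of size at least $\beta|B|$, the probability that no rigid set of $G[B]$ meets both is at most $\exp(-|B|\,\mathrm e^{-3d^{0.7}})$.
\end{lemma}

\begin{proof}
By concentration of product measures, any two subsets of $B$ of density at least $\beta/2$ are at Hamming distance $O(\sqrt d)$. They are therefore joined in $B$ by a lattice path of length at most $\ell$, where $\ell=O(L\sqrt d)=O(d^{0.6})$.

Every edge of $B$ lies in a $4$-dimensional unit cube inside $B$. Such a cube is rigid, being the union of two edge-disjoint Hamilton cycles. Choose one for each edge of the path, and call their union a \emph{bridge}. A bridge is rigid, has at most $32\ell$ edges, and stays within distance $\ell+4$ of the start of its path.

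Select bridges from $A$ to $A'$ one at a time. After each selection, remove from $A$ and $A'$ all vertices within distance $\ell+4$ of the new bridge. At most $\mathrm e^{d^{0.7}}$ vertices are removed each time. We can continue while both sets have density at least $\beta/2$, and so obtain at least $\frac\beta2|B|\,\mathrm e^{-d^{0.7}}$ disjoint bridges. Each is entirely open with probability at least $r^{32\ell}\geq\mathrm e^{-d^{0.7}}$, independently of the others.
\end{proof}

\begin{proposition}\label{giant}
Let $\lambda>\lambda_*$ and $\beta>0$. With probability tending to $1$, $G[B]$ has a rigid set with at least $(a(\lambda)-2\beta)|B|$ vertices.
\end{proposition}

\begin{proof}
We may assume $\beta<1/8$. Choose $\lambda'\in(\lambda_*,\lambda)$ with $a(\lambda')>a(\lambda)-\beta$. We can couple $G[B]$ so that it contains independent percolations $G'$ and $G''$ on $B$ with parameters $\lambda'/(2d)$ and $(\lambda-\lambda')/(2d)$.

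Let $W$ be the union of the rigid components of $G'$ with more than $2^{\kappa d}$ vertices. By Lemmas \ref{density} and \ref{large}, with high probability $|W|\geq(a(\lambda)-\beta)|B|\geq3\beta|B|$. Given $G'$, there are at most $2^{|B|2^{-\kappa d}}$ ways to split these components into two classes. By Lemma \ref{bridge} and a union bound, with high probability every split into two classes of at least $\beta|B|$ vertices each is bridged by a rigid set of $G''$.

On this event, the rigid components of $G[B]$ partition $W$ into parts that cannot be grouped into two classes of size at least $\beta|B|$. As $|W|\geq3\beta|B|$, some part must have at least $\beta|B|$ vertices. Its complement in $W$ then has fewer than $\beta|B|$.
\end{proof}

\subsection{The limiting winning probabilities}

\begin{theorem}\label{main}
If $\lambda<\lambda_*$, then $p_d(\lambda)=\bar p_d(\lambda)=1$ for all sufficiently large $d$. If $\lambda>\lambda_*$, then
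\[\lim_{d\to\infty}p_d(\lambda)=p(\lambda)\quad\text{and}\quad\lim_{d\to\infty}\bar p_d(\lambda)=g(p(\lambda)).\]
In particular, $2d\,r_{\mathrm c}(\IZ^d)\to\lambda_*$.
\end{theorem}

\begin{proof}
The first claim is a case of Theorem \ref{breaker}. Let $\lambda>\lambda_*$ and $a=a(\lambda)$. Lemma \ref{branching} gives $\limsup(1-p_d)\leq a$.

For the reverse bound, take any $\beta>0$ with $a-2\beta>2/3$. For $z\in\IZ^2$ put
\[B_z=L\cdot(z_1,z_2,0,\dots,0)+\{0,\dots,L-1\}^d.\]
Call an edge $zz'$ of $\IZ^2$ \emph{linked} if each of the three boxes $B_z$, $B_{z'}$ and $B_z\cup B_{z'}$ contains a rigid set of density at least $a-2\beta$. In that case $G[B_z]$ has a unique rigid component $K_z$ of density above $2/3$, and likewise for $z'$. The rigid set in the double box has density above $1/3$ in each half. So it meets both $K_z$ and $K_{z'}$, and the union of the three sets is rigid.

Each edge is linked with probability tending to $1$ by Proposition \ref{giant}, and vertex-disjoint edges are linked independently. By the Peierls argument, with probability tending to $1$ an infinite path of linked edges starts at $(0,0)$. Every vertex of $K_{(0,0)}$ then lies in arbitrarily large rigid sets, and Maker wins from it by Lemma \ref{char}. Averaging over $B_{(0,0)}$ and using translation invariance gives $\liminf(1-p_d)\geq a-2\beta$. Thus $p_d\to1-a=p(\lambda)$.

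Now let Maker start. Let $E_R$ be the event that some $G$-neighbor of $\0$ carries a complete binary tree of depth $R$ avoiding $\0$. By local convergence, $\Prob(E_R)\to1-\mathrm e^{-\lambda a_R}$.

Suppose that $E_R$ fails and the $(R+1)$-ball of $\0$ is a tree. Each neighbor $v$ of $\0$ then has at most one child carrying a binary tree of depth $R-1$. Breaker pairs the edge to that child with the edge into $v$, and continues recursively with the other children. This pairing keeps Maker from reaching depth $R+1$, so Breaker wins.

Suppose instead that $E_R$ holds. Let $A_R$ be the set of $R$-branching vertices from which Maker loses as second player. Unless $\0$ has a $G$-neighbor in $A_R$, Maker wins by claiming the edge to the neighbor given by $E_R$. By Lemma \ref{branching} and the first part of the proof, $\Prob(\0\in A_R)\to a_R-a$. By translation invariance, the expected number of $G$-neighbors of $\0$ in $A_R$ is
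\[\IE[\deg_G(\0);\,\0\in A_R]\leq\sqrt{(\lambda+\lambda^2)\,\Prob(\0\in A_R)}.\]
Letting $d\to\infty$ and then $R\to\infty$ gives $\bar p_d\to\mathrm e^{-\lambda a}=g(p(\lambda))$.
\end{proof}

\section{No extra information}\label{secblind}

We turn to the lattice version of the regime $I(v)=\emptyset$ of \cite{V}. A vertex is \emph{internal} if fixated edges join it to $\0$. The state of an edge is revealed when one of its ends becomes internal. An edge is \emph{available} if it is open, unclaimed and has exactly one internal end. The players may claim only available edges, and Breaker wins when none is left. Both players know the lattice and the positions of all revealed edges.

On $\PGW(\lambda)$, the number of available edges at Maker's turns follows the walk
\begin{equation}\label{walk}
S_n=S_{n-1}+\xi_n-2,\qquad\xi_n\sim\Poi(\lambda)\text{ independent},
\end{equation}
with $S_0=1$ if Breaker starts and $S_0=2$ if Maker starts \cite[Sec.~5]{V}. Accordingly, $p^\emptyset(\lambda)$ and $\bar p^\emptyset(\lambda)$ are the probabilities that this walk ever leaves the positive integers.

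On the lattice, Breaker has a further option. He can choose his deletions so as to steer Maker into territory that she has used up. She will counter this by moving on along a route that rarely revisits any region, even when she is forced to backtrack.

\subsection{Placing a growing tree in the lattice}

Call a rooted tree \emph{$K$-slim} if every node has at most $Kj^3$ descendants exactly $j$ generations below it, for each $j\geq1$. Put $m=169$.

\begin{lemma}\label{embed}
For each positive integer $K$ there is $M$ with the following property. If a $K$-slim tree is built by adding one leaf at a time, then each node can be assigned a point of $\IZ^m$ at the moment it is added, so that:
\begin{itemize}
\item the root receives $0$;
\item the points of a parent and its child are at $\ell_\infty$-distance $1$;
\item no point is used more than $M$ times.
\end{itemize}
\end{lemma}

\begin{proof}
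Let $L_0=b^8$ for an integer $b\geq4$ with $b^8\geq8K$, and put $L_{k+1}=L_k^2$. A node is a \emph{$k$-checkpoint} if its generation is a multiple of $L_k$. When a $k$-checkpoint is added, give it a $k$-label from the grid
\[L_k^{1/4}\cdot\{0,1,\dots,L_k^{1/4}-1\}^{28}.\]
The label must differ from those of all earlier nodes of the same generation that share an ancestor with it at most $2L_{k+1}$ generations back. This is possible because the grid has $L_k^7\geq K(2L_{k+1})^3$ points. The root receives the label $0$ for all $k$.

Let $\varphi$ vanish outside $[0,3]$, equal $1$ on $[1,2]$, and be linear on $[0,1]$ and $[2,3]$. Split $\mathbb R^{168}$ into six blocks of $28$ coordinates, indexed by $\IZ/2\times\IZ/3$. Consider a node $v$ in generation $h$. For each $k$ and each $i$ with $iL_k\leq h$, take the $k$-label of the ancestor of $v$ in generation $iL_k$. Multiply it by $\varphi(h/L_k-i)$ and place it in block $(k\bmod2,\,i\bmod3)$. Let $Y(v)$ be the sum of all these vectors, and assign to $v$ the point $(h,\lfloor Y(v)\rfloor)$.

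Each scale $k$ contributes at most one nonzero term to each block, with entries in $[0,L_k^{1/2}]$. From parent to child, each coordinate of $Y$ changes by at most $\sum_kL_k^{-1/2}<1$. This proves the second property.

Let $u$ and $v$ be in generation $h$, with their last common ancestor $j\geq2L_0$ generations back. Choose $k$ with $2L_k\leq j<2L_{k+1}$, and $i$ with $L_k\leq h-iL_k<2L_k$. The ancestors of $u$ and $v$ in generation $iL_k$ are distinct. Their $k$-labels differ by at least $L_k^{1/4}$ in some coordinate, and both enter with weight $1$.

In that coordinate, the scales $l\leq k-2$ change the difference by at most $2L_k^{1/8}$. For the scales $l\geq k+2$, common ancestors cancel and the other checkpoints have weight at most $j/L_l$. These scales change the difference by at most $\sum_{l\geq k+2}2L_{k+1}L_l^{-1/2}\leq3$. Since $L_k^{1/4}-2L_k^{1/8}-3>1$, the nodes $u$ and $v$ receive different points.

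Nodes that share a point therefore have a common ancestor fewer than $2L_0$ generations back, and $M=K(2L_0)^3$ suffices.
\end{proof}

\subsection{The limiting winning probabilities}

The bounds below are guaranteed by explicit strategies against every opponent. So $p_d^\emptyset$ and $\bar p_d^\emptyset$ may be read as either the upper or the lower values of the game.

\begin{theorem}\label{blind}
In the regime of this section, Breaker wins almost surely if $\lambda\leq2$ and $d\geq2$. If $\lambda>2$, then $p_d^\emptyset(\lambda)\to p^\emptyset(\lambda)<1$ and $\bar p_d^\emptyset(\lambda)\to\bar p^\emptyset(\lambda)$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Whatever the players do, the number of available edges at Maker's turns is dominated by the walk \eqref{walk} with $\mathrm{Bin}(2d,r)$ in place of $\Poi(\lambda)$. This proves the claim for $\lambda\leq2$. Considering a fixed number of steps and then letting that number grow, it also gives $\liminf p_d^\emptyset\geq p^\emptyset$ and $\liminf\bar p_d^\emptyset\geq\bar p^\emptyset$. It remains to give Maker a strategy for $\lambda>2$. A \emph{round} will mean her move followed by Breaker's.

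\emph{Step 1: cells and tickets.} Maker picks $m$ disjoint groups of $\lfloor\iota d\rfloor$ coordinates each, where $\iota>0$ is small. The \emph{cell} of a vertex is the point of $\IZ^m$ formed by the sums of its coordinates over the groups. Edges in the remaining directions are \emph{horizontal} and stay within a cell. Every vertex has $\lfloor\iota d\rfloor$ lattice edges to each of the $2m$ adjacent cells.

Maker registers certain available edges as \emph{tickets} and claims only those. A ticket lies in the cell of its outer end. A vertex is \emph{fresh} if it is not internal and has never been the end of a ticket. When a vertex $v$ becomes internal, she registers the open horizontal edges from $v$ to fresh vertices, up to a maximum of $\Delta$. Denote their number by $\xi$. If she is trying to enter a particular adjacent cell, she also registers two open edges from $v$ to fresh vertices of that cell, provided two exist. Tickets have distinct outer ends, so a ticket stays available until a player claims it.

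The edges just inspected were previously unrevealed. We can therefore fix $\iota$, $\Delta\geq2$ and $\kappa\in(0,1)$ with the following property. For any constant $C$ and all large $d$, if $v$ has at most $C$ lattice neighbors that are not fresh, then conditionally on the past
\begin{equation}\label{drift}
\IE\xi\geq2+\kappa\quad\text{and}\quad\Prob(\text{two tickets into the desired cell})\geq\kappa.
\end{equation}
Indeed, the two numbers of open edges are asymptotically $\Poi(\lambda(1-m\iota))$ and $\Poi(\lambda\iota/2)$. Step 3 will show that the hypothesis on $v$ always holds. Put $\epsilon=\kappa/20$ and $K=\lceil3\Delta/\epsilon\rceil$, and let $T$ be a large constant.

\emph{Step 2: a stage.} Suppose that Maker holds $2s$ tickets in one cell and wants to enter an adjacent one. She makes a \emph{hop} of $s$ rounds. In each round she claims a ticket in the new cell that was created during this hop, if there is one, and otherwise one of the $2s$ old tickets. The old tickets cannot run out, since a round removes at most two.

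Let $Z$ count the tickets of the first kind at her turns. If $Z\geq1$, its increment is at least $\xi-2$. If $Z=0$, the increment is nonnegative, and it is at least $1$ when two tickets into the new cell appear. By \eqref{drift}, $Z$ has bounded increments of conditional mean at least $\kappa$. By Azuma's inequality, the hop ends with $Z\geq\kappa s/2$, except with probability $\mathrm e^{-\Omega(s)}$.

A \emph{stage} starts from at least $\epsilon T$ tickets in one cell and has a target cell at $\ell_\infty$-distance $1$. Maker reaches the target along a shortest path by at most $m$ hops, of lengths $s_1=\lfloor\epsilon T/2\rfloor$ and $s_{i+1}=\lfloor\kappa s_i/4\rfloor$. These take at most $\epsilon T$ rounds and leave her $\Omega(T)$ tickets in the target cell. She then \emph{works} there for $T$ rounds, claiming those tickets and the ones created while working.

The stage \emph{succeeds} if every hop ends with $Z\geq\kappa s/2$, she never runs out of these tickets while working, and the work creates at least $(2+\kappa/2)T$ tickets. She abandons the stage as soon as one of the conditions fails. By \eqref{drift} and Azuma's maximal inequality, the conditional probability of failure is at most $\delta_T=\mathrm e^{-\Omega(T)}$. The implied constant does not depend on $d$ or on Breaker's play.

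\emph{Step 3: the stack.} Maker records her stages in an auxiliary tree. Suppose for now that its root owns at least $\epsilon T$ tickets in cell $0$. She keeps a \emph{stack}, which is a path from the root to a \emph{top} node and initially consists of the root.

Each stage adds a child of the top node to the tree and to the stack. It starts from the parent's tickets, and its target is the cell assigned to the child by Lemma \ref{embed}. If the stage succeeds, the child owns the remaining tickets among those created during the work, at most $\Delta T$ in number. Otherwise it owns none. After each stage she applies two rules.
\begin{enumerate}
\item[(i)] Suppose that for some $j$, the ancestor $j$ generations above the new node now has $Kj^3$ descendants in the new node's generation. Take the largest such $j$, and remove this ancestor and its descendants from the stack.
\item[(ii)] While the top node owns fewer than $\epsilon T$ tickets, remove it from the stack.
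\end{enumerate}
Removed nodes get no further descendants, so rule (i) keeps the tree $K$-slim and Lemma \ref{embed} applies.

A stage creates at most $2(\Delta+2)T$ tickets, all in cells within $\ell_\infty$-distance $1$ of its target. Each cell is affected by at most $3^mM$ stages. The number of vertices in any one cell that are not fresh is thus bounded independently of $d$. All neighbors of a vertex lie in $2m+1$ cells, so \eqref{drift} holds throughout when $d$ is large.

\emph{Step 4: the stack survives.} Consider the first $n$ stages. For each $j$, a new node counts towards only one ancestor in rule (i). That rule therefore applies at most $n/(Kj^3)$ times with a given $j$. It removes at most
\[\sum_{j\geq1}\frac{(j+1)n}{Kj^3}\leq\frac{3n}K\]
nodes in total. Let $Q$ be the number of tickets owned by the non-root nodes on the stack. Rule (i) has reduced $Q$ by at most $3n\Delta T/K\leq\epsilon nT$. Rule (ii) has reduced it by at most $\epsilon nT$ as well.

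A stage lasts at most $(1+\epsilon)T$ rounds, and each round removes at most two tickets. So a successful stage increases $Q$ by at least $(\kappa/2-2\epsilon)T$, and a failed one decreases it by at most $4T$. If at most $\epsilon n$ of the first $n$ stages have failed, then after both rules have been applied
\[Q\geq\big(\kappa/2-2\epsilon-5\epsilon-2\epsilon\big)nT>0.\]
The stack is then nonempty and the next stage can begin. Consequently Maker plays forever, except with probability at most $\sum_{n\geq1}2^n\delta_T^{\epsilon n}$. Given $\beta>0$, we choose $T$ so that this is less than $\beta$.

\emph{Step 5: the opening.} Let Breaker start. On the event that the walk \eqref{walk} stays positive, it tends to infinity. So there are constants $n_0$ and $n_1$ such that, with probability at least $1-p^\emptyset-\beta$, it stays positive up to time $n_0$, has $S_{n_0}\geq\epsilon T$, and satisfies $\xi_1+\dots+\xi_{n_0}\leq n_1$.

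Maker begins by claiming arbitrary available edges until $n_0$ vertices are internal. During these boundedly many moves, the game can be coupled with \eqref{walk} so that, with probability tending to $1$, the revealed open edges form a tree with offspring numbers $\xi_1,\xi_2,\ldots$ On the event above, these edges use at most $n_1$ coordinate directions. Maker chooses her $m$ groups among the other coordinates, so that the whole tree lies in cell $0$. She declares the available edges to be the tickets of the root. This uses up only a bounded number of fresh vertices, and she continues as in Steps 1 to 4.

Hence $\limsup p_d^\emptyset\leq p^\emptyset+2\beta$ for every $\beta>0$. The same argument with $S_0=2$ applies when Maker starts. Finally, $p^\emptyset<1$ because the walk has positive drift.
\end{proof}

\section{Further observations and open problems}

The thresholds in terms of the mean degree $\lambda$ can be summarized as follows.

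\begin{center}
\begin{tabular}{l|c|c}
 & Poisson tree \cite{V} & $\IZ^d$ as $d\to\infty$\\ \hline
No extra information & $2$ & $2$\\
Instantly revealed board & $3.3509\ldots$ & $3.588\ldots$
\end{tabular}
\end{center}

On trees, it was observed in \cite{V} that information tends to favor Breaker. At the level of thresholds, the effect is strictly stronger on the lattice. For $\lambda_{\mathrm c}<\lambda<\lambda_*$ and any fixed $R$, the origin is $R$-branching with probability at least $a(\lambda)-o(1)$. In this range Breaker thus wins on many boards where no obstruction is visible within $R$ steps of the origin. It would be interesting to know how far he has to see, as a function of $d$, to gain this advantage.

Theorem \ref{main} gives a jump of the winning probability only in the limit $d\to\infty$, and it says nothing about $\lambda=\lambda_*$. We do not know whether the transition is discontinuous for a fixed large $d$, as it is on the tree. Nor have we tried to estimate the second-order term of $r_{\mathrm c}(\IZ^d)$.

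Theorem \ref{blind} uses the rule that both players choose among the available edges. If Breaker could also delete edges that he has not seen, he could build walls ahead of Maker, and the strategy above would no longer apply as it stands. Whether the limiting threshold remains $2$ in that variant is open.

Finally, our treatment of the revealed board rests on Lehman's theorem, which is specific to the unbiased game. If Breaker deletes $b\geq2$ edges per round, it is natural to ask whether the threshold on $\IZ^d$ is asymptotically that for $(b+1)$-orientability, or whether he can do better still.

\end{document}
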